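# Worst-Case Sample Sizes of Distributions and Trajectories for $L_1$-Regularized Approximate Linear Programming in Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

$L_1$-Regularized Approximate Linear Programming (RALP) fits a value function to a sample of Bellman constraints. Taylor, Geer and Piekut suggested that the ideal sampling distribution is dense where a Lyapunov function is small. We determine how much any choice of samples can achieve in the worst case over finite deterministic MDPs.

Suppose there are $d$ features bounded by one, the regularization budget is $\psi$, and the optimal value function has range at most $4\psi$. Let $\Lambda$, with $2\le\Lambda\le1/(1-\gamma)$, bound the discounted time the optimal policy takes to reach a closed, fully sampled set of states. Write $K=\psi^2\ln d/\eta^2$, and assume that $\eta/\psi$ is below an absolute constant and $d\ge(\Lambda\psi/\eta)^5$. Keeping the error added by sampling below $\eta$ then takes:

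- $\Theta(\Lambda^2K)$ independent samples from the optimal policy's occupancy measure;
- $\Theta(\Lambda\ln\Lambda\cdot K)$ independent samples from the best distribution;
- $\Theta(\Lambda K)$ samples if the best set is chosen.

No distribution that depends only on the distance to the goal improves on the first rate. Trajectories of the optimal policy attain the last, and no deterministic algorithm that queries rewards improves on it. With noisy transitions, even the best set can need $\Omega(\Lambda^2K)$ constraints.

## 1. Introduction

RALP (Petrik et al., 2010) approximates the optimal value function with a linear program containing one constraint per sample. An $L_1$ bound on the weights allows far more features than samples. Its accuracy therefore depends heavily on which constraints are present.

Taylor, Geer and Piekut (2014) studied this dependence in deterministic MDPs. Their error bound adds a sampling term $2\epsilon_p/(1-\gamma)$ to an approximation term, where $\epsilon_p$ measures how well the samples cover the state space. They proposed weighting states by the optimal policy's stationary distribution, and sampling most densely where a Lyapunov function is small. This leaves open how small the sampling term can be made, and whether a distribution of this kind makes it that small.

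We answer both questions up to absolute constants, under the assumptions listed in the abstract. The table gives the worst-case number of samples that keeps the sampling term below $\eta$.

| How the samples are chosen | Samples needed | Upper bound | Lower bound |
|---|---|---|---|
| Independently, from the occupancy measure | $\Theta(\Lambda^2K)$ | Corollary 1(a) | Theorem 4 |
| In independent fragments of length $\ell\le\Lambda$, started as in Definition 2 | $\Theta(\Lambda^2K/\ell)$ | Corollary 1(a) | Theorem 4 |
| Independently, from the best distribution | $\Theta(\Lambda\ln\Lambda\cdot K)$ | Corollary 1(b) | Theorem 3 |
| The best set | $\Theta(\Lambda K)$ | Corollary 1(a) | Theorem 2 |

In this regime, the sampling term for $n$ samples can be improved to order $\psi\sqrt{\Lambda\ln d/n}$ and no further. Choosing the density as a function of the Lyapunov value can waste a full factor of $\Lambda$ in samples, because RALP benefits from constraints that are *consecutive*.

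Section 4 proves the upper bounds. Like the experiments of Taylor et al., they use runs of the optimal policy.

Section 5 constructs examples for the lower bounds. Each has one action and an exactly representable value function, so neither exploration nor approximation causes the difficulty.

Section 6 then considers algorithms other than RALP, and MDPs with noise.

## 2. Notation and Problem Statement

We consider an MDP with finite state set $\mathcal S$, finitely many actions, reward function $R$ and discount factor $\gamma<1$. Transitions are deterministic except in Proposition 2. Fix a deterministic optimal policy, and let $f(s)$ be the successor of $s$ under it. Then $V^*(s)=R(s)+\gamma V^*(f(s))$.

There are $d$ features $\phi_j:\mathcal S\to[-1,1]$ and a bias feature, so $\Phi w=w_0+\sum_j w_j\phi_j$. We call $\Phi w$ *admissible* if $\|w\|_{-1}=\sum_{j\ge1}|w_j|\le\psi$. Given samples $\Sigma$ and a probability distribution $\rho$ of state-relevance weights, RALP solves

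$$
\min_w\ \rho^T\Phi w\quad\text{s.t.}\quad \Phi(s)w\ge r+\gamma\Phi(s')w\ \ \forall(s,a,r,s')\in\Sigma,\qquad \|w\|_{-1}\le\psi .
$$

The objective is evaluated exactly. To *sample a state* means to include the constraint for its optimal action.

The *error* of $w$ is $\|V^*-\Phi w\|_{1,\rho}$. Let $\epsilon_{\rm full}$ be the error of RALP with all constraints present. Every feasible point of that program lies above $V^*$, so its optimal value is $\rho^TV^*+\epsilon_{\rm full}$. A sample set *succeeds* if every optimal solution has error at most $\epsilon_{\rm full}+\eta$, and *fails* otherwise.

**Definition 1.** Let $\mathcal B$ be a possibly empty set of states with $f(\mathcal B)\subseteq\mathcal B$ and $\rho(\mathcal B)<1$. Its states are always sampled and are not counted. Let $\tau(s)\le\infty$ be the first time $t$ with $f^t(s)\in\mathcal B$. For an integer $\ell\ge1$, put

$$
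\Lambda_\ell=\sum_s\rho(s)\sum_{j\ge0:\ j\ell<\tau(s)}\gamma^{j\ell}.
$$

We call $\Lambda_1$ the *horizon*, and $\Lambda$ denotes an upper bound on it.

Always $\Lambda_1\le1/(1-\gamma)$. Suppose $L\ge0$ satisfies $L\ge1$ and $\gamma L(f(s))\le\beta L(s)$ outside $\mathcal B$, with $\beta<1$. Then $\gamma^t\le\gamma^tL(f^t(s))\le\beta^tL(s)$ for $t<\tau(s)$, so

$$
\Lambda_1\le\frac{\rho^TL}{1-\beta}.
$$

This is the Lyapunov factor that appears in the approximation term of Taylor et al. Here it controls the sampling term.

**Definition 2.** The *fragment* of length $\ell$ starting at $s$ consists of the states $s,f(s),\dots,f^{\ell-1}(s)$, and counts as $\ell$ samples. Our distribution of starting states is

$$
\mu_\ell(x)=\frac1{\Lambda_\ell}\sum_s\rho(s)\sum_{j\ge0:\ j\ell<\tau(s)}\gamma^{j\ell}\,\mathbf 1\{f^{j\ell}(s)=x\}.
$$

In particular, $\mu_1$ is the normalized discounted *occupancy measure* before $\mathcal B$ is reached.

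Throughout, $K=\psi^2\ln d/\eta^2$ and $\operatorname{sp}(V)=\max V-\min V$. All implied constants are absolute.

## 3. Previous Work

The sampling bounds of Petrik et al. (2010) and Taylor et al. (2014) rest on covering the state space, so that every missing constraint is close to a sampled one. For features that separate the states, $\epsilon_p$ can remain of order $\psi$ until every state has been sampled.

For the approximate linear program without $L_1$ regularization, de Farias and Van Roy (2004) sample constraints independently from a distribution built from the optimal policy. Their sample size grows linearly with $d$, as does that of Desai et al. (2012) for a smoothed program. Such bounds are the appropriate ones when $d$ is small. Akchen and Mišić (2020) bound the optimality gap of general sampled linear programs at rate $n^{-1/2}$, with factors depending on the dimension and the dual solutions. Lakshminarayanan et al. (2018) and Shariff and Szepesvári (2020) instead choose states whose feature vectors conically or convexly cover all others. We know of no earlier matching lower bound over all constraint sets or over all sampling distributions for RALP.

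That Bellman inequalities can be chained along a deterministic trajectory is well known. He et al. (2017) and Yang et al. (2026) use it to speed up value propagation. The statistical effect of trajectories has been studied for other methods. Tkachuk et al. (2024) show that trajectory data enables efficient offline learning under linear $q^\pi$-realizability and concentrability. Duan and Wainwright (2022) find that trajectories and independent transitions give similar error for well-specified kernel temporal difference (TD) methods. For RALP they differ by a factor of the horizon, even in well-specified problems.

Our tools are classical. Theorem 1 uses the Rademacher analysis of $L_1$ balls, and its case $\ell=1$ is a routine application that serves as a baseline. Lemma 2 combines a Euclidean section of $\ell_1$ in the sense of Kashin (1977) with a product construction. Related inclusions for random sign polytopes are due to Litvak et al. (2005). Lemma 3 uses the dyadic decomposition from the Rademacher–Menshov theorem.

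## 4. Sampling Along Trajectories

We begin with an identity that converts an average over fragments into an average under $\rho$.

**Lemma 1.** *If $v:\mathcal S\to\mathbb R$ vanishes on $\mathcal B$, then*

$$
\rho^Tv=\Lambda_\ell\,\mathbb E_{s\sim\mu_\ell}\big[v(s)-\gamma^\ell v(f^\ell(s))\big].
$$

*Moreover, $\Lambda_\ell\le1+\Lambda_1/\ell$.*

**Proof.** The series $\sum_{j\ge0}\gamma^{j\ell}[v(f^{j\ell}(s))-\gamma^\ell v(f^{(j+1)\ell}(s))]$ telescopes to $v(s)$. Its terms with $j\ell\ge\tau(s)$ vanish because $\mathcal B$ is closed. Averaging over $\rho$ gives the identity. For the inequality, bound each term of $\Lambda_\ell$ with $j\ge1$ using $\ell\gamma^{j\ell}\le\sum_{t=(j-1)\ell}^{j\ell-1}\gamma^t$. ∎

**Theorem 1.** *Draw $s_1,\dots,s_k$ independently from $\mu_\ell$. There is a quantity $\Delta\ge0$, determined by these states, such that whenever $\Sigma$ contains their fragments of length $\ell$, every RALP solution has error at most $\epsilon_{\rm full}+\Delta$. It satisfies*

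$$
\mathbb E\Delta\le8\Big(1+\frac{\Lambda_1}{\ell}\Big)\frac G{\sqrt k},\qquad G=\tfrac12\operatorname{sp}(V^*)+\psi+\psi\sqrt{2\ln(2d)}.
$$

**Proof.** Let $u_w=(V^*-\Phi w)_+$. Dropping constraints cannot raise the optimal value, so a solution $\tilde w$ satisfies

$$
\|V^*-\Phi\tilde w\|_{1,\rho}=\rho^T(\Phi\tilde w-V^*)+2\rho^Tu_{\tilde w}\le\epsilon_{\rm full}+2\rho^Tu_{\tilde w}.\tag{1}
$$

Let $w$ be feasible and let $s$ be sampled. Subtracting the constraint at $s$ from the Bellman equation and taking positive parts gives $u_w(s)\le\gamma u_w(f(s))$.

On $\mathcal B$ this implies $\max u_w\le\gamma\max u_w$, so $u_w$ vanishes there. Along a fragment it implies that

$$
D_w(s):=u_w(s)-\gamma^\ell u_w(f^\ell(s))
$$

is nonpositive at each $s_i$. Writing $\mathbb E_k$ for the average over the $s_i$, Lemma 1 gives

$$
\rho^Tu_w=\Lambda_\ell\,\mathbb E_{\mu_\ell}D_w\le\Lambda_\ell(\mathbb E_{\mu_\ell}-\mathbb E_k)D_w\le\Lambda_\ell(Z_1+Z_2),
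$$

where

$$
Z_1=\sup_{\|w\|_{-1}\le\psi}(\mathbb E_{\mu_\ell}-\mathbb E_k)u_w,\qquad Z_2=\sup_{\|w\|_{-1}\le\psi}(\mathbb E_k-\mathbb E_{\mu_\ell})(u_w\circ f^\ell).
$$

Both suprema are nonnegative, since a large bias makes $u_w=0$. We take $\Delta=2\Lambda_\ell(Z_1+Z_2)$.

In both suprema the bias may be restricted to $I=[\min V^*-\psi,\ \max V^*+\psi]$. Above $I$ we have $u_w=0$. Below $I$, lowering the bias only adds a constant to $u_w$.

Let $\sigma_i$ be independent uniform signs. We use three standard facts (Shalev-Shwartz and Ben-David, 2014, Chapter 26):

- An expected one-sided uniform deviation is at most twice the Rademacher average.
- Applying a 1-Lipschitz map to each coordinate does not increase a Rademacher average.
- For $M$ vectors $x\in[-1,1]^k$, we have $\mathbb E\max_x\sum_i\sigma_ix_i\le\sqrt{2k\ln M}$.

The maps $y\mapsto(V^*(s_i)-y)_+$ are 1-Lipschitz. Therefore

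$$
\mathbb EZ_1\le\frac2k\,\mathbb E\sup_{w_0\in I,\ \|w\|_{-1}\le\psi}\sum_i\sigma_i\Phi(s_i)w\le\frac2k\Big(\frac{|I|}2\sqrt k+\psi\sqrt{2k\ln(2d)}\Big)=\frac{2G}{\sqrt k}.
$$

The same argument at the points $f^\ell(s_i)$ bounds $\mathbb EZ_2$. The result follows from (1) and the bound on $\Lambda_\ell$. ∎

**Corollary 1.** *Let $d\ge2$, $\eta\le\psi$, $\Lambda\ge\max(2,\Lambda_1)$ and $\operatorname{sp}(V^*)\le4\psi$.*

*(a) For each integer $1\le\ell\le\Lambda$, independent fragments started from $\mu_\ell$, with $O(\Lambda^2K/\ell)$ samples in total, succeed with probability at least $3/4$. In particular, some set of $O(\Lambda K)$ samples succeeds.*

*(b) There is a distribution from which $O(\Lambda\ln\Lambda\cdot K)$ independent samples succeed with probability at least $3/4$.*

**Proof.** Here $G=O(\psi\sqrt{\ln d})$. For (a), take $k$ to be a large multiple of $(\Lambda/\ell)^2K$ and apply Markov's inequality. The last claim is the case $\ell=\lfloor\Lambda\rfloor$.

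For (b), let $\ell=\lfloor\Lambda\rfloor$ and draw $k$ fragments from $\mu_\ell$. Let $\mu$ pick one of their $k\ell$ positions uniformly, and draw from $\mu$ a total of $\lceil k\ell\ln(20\ell)\rceil$ times.

Each position is missed with probability at most $1/(20\ell)$, so each fragment is incomplete with probability at most $1/20$. By Markov's inequality, at least $k/2$ fragments are complete with probability at least $9/10$.

The set of complete indices is independent of the fragments themselves, so Theorem 1 applies to the complete fragments. When there are at least $k/2$ of them and $k$ is a large multiple of $K$, we have $\Delta\le\eta$ with probability at least $9/10$. The failure probability, averaged over $\mu$, is thus at most $1/5$, and some fixed $\mu$ does at least as well. ∎

### 4.1 Discussion

The condition $\operatorname{sp}(V^*)\le4\psi$ is mild. It holds whenever some admissible function is within $\psi$ of $V^*$ in max-norm.

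Theorem 1 allows arbitrary additional samples, including off-policy ones. It also extends to fragments of a suboptimal deterministic policy $\pi$, with $f$, $\mathcal B$ and $G$ defined from $\pi$ and $V^\pi$. Since

$$
(V^*-\Phi w)_+\le(V^*-V^\pi)+(V^\pi-\Phi w)_+,
$$

the same proof gives the same bound with $2\rho^T(V^*-V^\pi)$ added.

The source of the saving is visible in the proof. Each use of uniform convergence costs order $G/\sqrt k$. Isolated constraints pay this once per step of the horizon. Inside a fragment the inequalities hold exactly, so it is paid only once per $\ell$ steps.

## 5. Sampling Distributions

We now show that every rate in Corollary 1 is tight when the features are sufficiently overcomplete.

**Assumption 1.** *We have $2\le\Lambda\le1/(1-\gamma)$, $0<\eta\le c_0\psi$ and $d\ge(\Lambda\psi/\eta)^5$, where $c_0>0$ is a sufficiently small absolute constant.*

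In particular, $d$ exceeds any fixed constant. Below, $c_1>0$ is another small absolute constant. When a construction uses fewer than $d$ features, the rest are set to zero.

### 5.1 Domain

Let $T=2^J$ be the largest power of two not exceeding $\Lambda/2$, and let $b=\lfloor(\log_2d)/10\rfloor$. Then

$$
T>\Lambda/4,\qquad \gamma^T\ge1-T(1-\gamma)\ge1/2,\qquad 2^b\le d^{1/10}.
$$

The *chain domain* consists of $b$ copies of $N$ chains, where $N$ will vary. Its states are an absorbing goal and the triples $(c,i,t)\in[b]\times[N]\times[T]$. The only action leads from $(c,i,t)$ to $(c,i,t-1)$, and $t=0$ denotes the goal. The set $\mathcal B$ contains only the goal, and $\rho$ is uniform on the states with $t=T$. The horizon is at most $T\le\Lambda$.

The distance $t$ to the goal is a Lyapunov function. So is the function equal to $(1+1/T)^t$ away from the goal and zero on it, for which $\rho^TL/(1-\beta)\le e(T+1)$. Our lower bounds therefore also hold in terms of that factor.

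All non-bias features vanish at the goal. Unless stated otherwise the rewards are zero, so $V^*=0$ and $\epsilon_{\rm full}=0$. We will repeatedly use the following fact.

**Observation 1.** *With zero rewards, suppose an admissible $V$ satisfies the sampled constraints and $\rho^TV<-\eta$. Then every RALP solution has error greater than $\eta$.*

Indeed, a solution has $\|\Phi\tilde w\|_{1,\rho}\ge-\rho^T\Phi\tilde w\ge-\rho^TV$.

The features come from two lemmas, proved in Appendices A and B. The *cost* of a function is the least $L_1$ norm of a representation of it with zero bias. A *pattern* of size $m$ on a set $X$ is a pair of maps $\kappa:X\to[m]$ and $h:X\to[-1,1]$.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. For every pattern of size $m$, there are at most $C_0m2^b$ features on $[b]\times X$, bounded by one, such that for all $y^1,\dots,y^b\in\mathbb R^m$ the function*

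$$
(c,x)\mapsto y^c_{\kappa(x)}h(x)
$$

*has cost at most $16\max_c\|y^c\|_2$.*

All $b$ copies are thus served for the price of one. This produces the factor $\ln d$ in the lower bounds.

For a function $g$ on the non-goal states, define

$$
W_g(c,i,t)=\gamma^t\sum_{u=1}^tg(c,i,u).
$$

At $s=(c,i,t)$ it satisfies

$$
W_g(s)-\gamma W_g(f(s))=\gamma^tg(s).\tag{2}
$$

For $0\le j\le J$, split each chain into $2^j$ consecutive *blocks of level $j$*, of equal length. Write $g(I)$ for the sum of $g$ over a block $I$, and set

$$
q_j(c)=\sum_{I\text{ of level }j\text{ in copy }c}g(I)^2,\qquad Q(c)=\sum_{j=0}^J2^{j/2}q_j(c).
$$

**Lemma 3.** *There are at most $2C_02^bNT$ features on the chain domain, bounded by one, under which every $W_g$ has cost at most*

$$
16\sum_{j=0}^J\max_c\sqrt{q_j(c)}\ \le\ 112\max_c\sqrt{Q(c)}.
$$

### 5.2 Sampling from an Arbitrary Set or Distribution

In this subsection we use the features of Lemma 3, with

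$$
N=\big\lfloor(2^{-23}\psi/\eta)^2\big\rfloor,\qquad\alpha=2^{-18}\psi/\sqrt N.
$$

By Assumption 1, $N\ge256$, $\alpha\ge32\eta$ and $bNT=\Theta(\Lambda K)$. The number of features is at most $2C_0d^{1/10}(\Lambda\psi/\eta)^2\le d$.

**Theorem 2.** *Under Assumption 1, every set of at most $c_1\Lambda K$ samples fails on this domain.*

**Proof.** Suppose at most $bNT/2$ non-goal states are sampled. Let $g=\alpha/T$ on the unsampled states and $g=0$ on the others. By (2), $-W_g$ satisfies every sampled constraint with equality.

A block of level $j$ has $g(I)\le\alpha2^{-j}$. Hence $q_j(c)\le N\alpha^22^{-j}$ and $Q(c)\le4N\alpha^2$. By Lemma 3, the cost of $W_g$ is at most $224\alpha\sqrt N\le\psi$.

Finally, $\rho^TW_g\ge\gamma^T\alpha/2\ge\alpha/4>\eta$, so Observation 1 applies to $-W_g$. ∎

Independent draws must cover almost all of a chain before they rule out such a function, and this costs a further logarithm. The next proof has to handle distributions that favor particular chains or particular parts of chains.

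**Theorem 3.** *Under Assumption 1, for every distribution $\mu$ on the states of this domain, $n\le c_1\Lambda\ln\Lambda\cdot K$ independent samples from $\mu$ fail with probability at least $7/8$.*

**Proof.** If $T=1$, this follows from Theorem 2. Otherwise $\ln T\ge\frac13\ln\Lambda$, so we may assume $n\le bNT\ln T/16$.

Call a non-goal state *light* if $\mu(s)\le2/(bNT)$. At least half of the non-goal states are light. A light state is missed by all draws with probability

$$
p_s=(1-\mu(s))^n\ge e^{-2n\mu(s)}\ge T^{-1/4}.
$$

Define $g(s)=\alpha/(Tp_s)$ if $s$ is light and missed, and $g(s)=0$ otherwise. For light $s$,

$$
\mathbb Eg(s)=\alpha/T,\qquad\operatorname{Var}g(s)\le\alpha^2T^{-7/4}.
$$

Distinct states have nonpositive covariance, because $(1-\mu(s)-\mu(s'))^n\le p_sp_{s'}$.

*The total mass is large.* Let $X_c$ be the sum of $g$ over copy $c$, divided by $N$, and let $X=\frac1b\sum_cX_c$. Then $\mathbb EX\ge\alpha/2$ and $\operatorname{Var}X\le\alpha^2/N$. By Chebyshev's inequality, $X\ge\alpha/4$ except with probability at most $16/N\le1/16$.

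*The cost is small on average.* A block of level $j$ contains $T2^{-j}$ states, so

$$
\mathbb E\,g(I)^2\le\alpha^24^{-j}+\alpha^22^{-j}T^{-3/4}.
$$

Each copy has $N2^j$ such blocks, and $2^j\le T$. Therefore $\mathbb Eq_j(c)\le2N\alpha^22^{-3j/4}$, and

$$
\mathbb EQ(c)\le2N\alpha^2\sum_{j\ge0}2^{-j/4}\le14N\alpha^2.
$$

*Expensive copies carry little mass.* Call copy $c$ *expensive* if $Q(c)>(\psi/112)^2$. By Cauchy–Schwarz, $X_c\le\sqrt{q_0(c)/N}\le\sqrt{Q(c)/N}$. An expensive copy therefore has

$$
X_c\le\frac{112\,Q(c)}{\psi\sqrt N}.
$$

The expected contribution of expensive copies to $X$ is at most $1568\,\alpha^2\sqrt N/\psi\le\alpha/128$. By Markov's inequality, it exceeds $\alpha/8$ with probability at most $1/16$.

Let $g'$ equal $g$ with the expensive copies set to zero. By Lemma 3, $-W_{g'}$ is admissible. By (2), it satisfies the sampled constraints. With probability at least $7/8$,

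$$
\rho^TW_{g'}\ge\gamma^T(\alpha/4-\alpha/8)\ge\alpha/16>\eta.
$$

Observation 1 completes the proof. ∎

### 5.3 Sampling by Lyapunov Value or from the Stationary Distribution

In the chain domain, the uniform distribution, the occupancy measure and every $\mu_\ell$ depend on a state only through $t$. So does every density defined from either of the Lyapunov functions in Section 5.1.

**Theorem 4.** *Let Assumption 1 hold.*

*(a) For every integer $1\le\ell\le\Lambda$, there is a chain domain with the following property. For every starting distribution that depends only on $t$, independent fragments of length $\ell$, with at most $c_1\Lambda^2K/\ell$ samples in total, fail with probability at least $7/8$.*

*(b) Let $\Lambda=1/(1-\gamma)$. There is a deterministic one-action MDP with $V^*=0$, $\mathcal B=\emptyset$ and a unique stationary distribution, with the following property. If $\rho$ is that distribution, then $n\le c_1\Lambda^2K$ independent samples from it fail with probability at least $7/8$.*

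**Proof of (a).** If $\ell>T$, the claim follows from Theorem 2. Let $\ell\le T$, and put

$$
\alpha=16\eta,\qquad k_0=b\Big(\frac{T\psi}{128\,\ell\alpha}\Big)^2,\qquad N=\lceil8k_0^2\rceil.
$$

Then $k_0\ge1$ and $k_0\ell=\Theta(\Lambda^2K/\ell)$. Define two sawtooth functions,

$$
h_0(t)=\frac{t\bmod2\ell}{2\ell},\qquad h_1(t)=\frac{((t+\ell)\bmod2\ell)-\ell}{2\ell}.
$$

Both vanish at $0$, and $h_\theta(t)-h_\theta(t-1)=1/(2\ell)$ unless $t\equiv\theta\ell\pmod{2\ell}$.

Apply Lemma 2 to three patterns on $[N]\times[T]$. The first has size one and $h=\gamma^tt/T$. The other two have $\kappa(i,t)=i$ and $h=\gamma^th_\theta(t)$, for $\theta=0,1$. The number of features is at most $C_02^b(2N+1)=O(b^2d^{9/10})$, which is at most $d$.

Draw $k\le k_0$ fragments. Each chain has probability at most $1/(bN)$, so two fragments share a chain with probability at most $k^2/(2bN)\le1/16$. Suppose none do.

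Call a copy *good* if it contains at most $2k_0/b$ fragments. At least half of the copies are good. A fragment contains at most one value of $t$ divisible by $\ell$. We can therefore assign it a $\theta$ such that $h_\theta(t)-h_\theta(t-1)=1/(2\ell)$ at each of its non-goal states.

Define $V=\gamma^tU$, where $U=0$ outside the good copies and, within them,

$$
U(c,i,t)=-\frac{\alpha t}T+\begin{cases}\dfrac{2\ell\alpha}T\,h_\theta(t)&\text{if chain }(c,i)\text{ contains a fragment,}\\[4pt]0&\text{otherwise.}\end{cases}
$$

At every sampled non-goal state $U(c,i,t)=U(c,i,t-1)$, so its constraint holds with equality. By Lemma 2, the cost of $V$ is at most

$$
16\alpha+2\cdot16\cdot\frac{2\ell\alpha}T\sqrt{\frac{2k_0}b}=16\alpha+\frac{\psi}{\sqrt2}\le\psi.
$$

Finally,

$$
\rho^TV\le\gamma^T\Big(-\frac\alpha2+\frac{2\alpha k}{bN}\Big)\le-\frac\alpha8<-\eta,
$$

and Observation 1 applies.

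**Proof of (b).** Let $\alpha=8\eta$, $n_0=b(2^{-9}\Lambda\psi/\eta)^2$ and $N=\lceil16n_0^2\rceil$. Take a single cycle with zero rewards, made of $b$ arcs of $N$ states each. Its stationary distribution is uniform.

Treat the arcs as copies. Apply Lemma 2 to the constant pattern, and to the pattern with $\kappa(i)=i$ and $h=1$. As in (a), at most $d$ features are used.

Draw $n\le n_0$ states. Except with probability $n/N+n^2/(bN)\le1/8$, no sampled state is the last of its arc or is followed by another sampled state. Suppose this holds.

On arcs with at most $2n_0/b$ samples, set $V=-\gamma\alpha$ at sampled states and $V=-\alpha$ elsewhere. On the other arcs set $V=0$. Every sampled constraint holds with equality. The cost is at most

$$
16\alpha+16(1-\gamma)\alpha\sqrt{2n_0/b}\le\psi.
$$

At least half of the arcs are of the first kind, and $\gamma\ge1/2$. Hence $\rho^TV\le-\alpha/4<-\eta$, and Observation 1 applies. ∎

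### 5.4 Discussion

Consider the domain of Theorem 4(a) with $\ell=1$. Whole chains drawn from $\rho$ visit the non-goal states uniformly, and by Theorem 1 they succeed with $O(\Lambda K)$ samples. Independent uniform draws have the same marginal distribution, yet need $\Omega(\Lambda^2K)$ samples. The frequency with which each state is sampled therefore does not determine RALP's accuracy.

In their experiments, Taylor et al. tabulate 10,000 runs of the optimal policy and draw 20 samples from the resulting distribution. Corollary 1(b) follows the same recipe in the opposite proportions. It tabulates few runs, and draws enough samples to recover most of them whole. Theorem 3 shows that this gives a worst-case optimal distribution. Keeping the runs intact saves the remaining factor of $\ln\Lambda$.

These are worst-case statements. They do not conflict with the gains that Taylor et al. observed over uniform sampling in their grid world.

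## 6. Other Algorithms and Noisy Domains

The three results of this section are proved in Appendix C. The first shows that the rate $\Lambda K$ cannot be improved by a deterministic choice of other state-relevance weights, adaptive samples or another estimator.

**Theorem 5.** *Let Assumption 1 hold. Consider algorithms that know the transitions, the features and $\rho$, query the reward at $n$ adaptively chosen states, and output an arbitrary function. Suppose such an algorithm has error at most $\eta$ on every chain domain, for every reward function whose $V^*$ is admissible.*

*(a) If it is deterministic, then $n=\Omega(\Lambda K)$.*

*(b) If it is randomized, the guarantee is in expectation, and $\eta\le c_0\psi/\log_2\Lambda$, then $n=\Omega(\Lambda K/\ln^2\Lambda)$.*

Part (a) is attained by RALP. With one action and $V^*=\Phi w^*$ admissible, $V^*-\Phi w=\Phi(w^*-w)$ is admissible for the budget $2\psi$. Bounding $Z_1$ and $Z_2$ over this larger class gives one set of $O(\Lambda K)$ samples that works for all such rewards.

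The second result shows that the extra factor of $\Lambda$ in Theorem 4 comes from RALP's use of independent samples, since those samples contain enough information. It concerns TD learning by mirror descent (Mahadevan and Liu, 2012), and its proof follows the style of Schapire and Warmuth (1996).

**Proposition 1.** *Suppose the non-bias features vanish on $\mathcal B$, and $V^*$ has cost at most $\psi$. From $n$ independent samples from $\mu_1$, exponentiated-gradient TD produces $\bar V$ with*

$$
\mathbb E\|V^*-\bar V\|_{1,\rho}\le\psi\sqrt{2\Lambda_1\ln(2d)/n}.
$$

The third shows that determinism is essential to the advantage of trajectories.

**Proposition 2.** *Under Assumption 1, there is a one-action MDP with random transitions and $V^*=0$, which reaches an absorbing goal within $\Lambda$ steps, on which every set of at most $c_1\Lambda^2K$ constraints fails. This holds even when each constraint uses the exact expectation over next states.*

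## 7. Conclusion

For deterministic MDPs with sufficiently overcomplete bounded features, we have determined the worst-case sample size of RALP up to constants. Its dependence on the horizon is quadratic for the occupancy measure, $\Lambda\ln\Lambda$ for the best distribution, and linear for the best set. Distributions based on the Lyapunov value, and the stationary distribution, can miss the optimum by a factor of the horizon. Intact trajectories of the optimal policy achieve it.

Several questions remain. Our lower bound for arbitrary randomized algorithms is a factor $\ln^2\Lambda$ below the upper bound. Theorems 3 and 4 concern RALP with objective $\rho$, and we have not treated objectives that depend on the samples. We also do not know how the optimal sample size moves from $\Lambda K$ toward $\Lambda^2K$ as noise increases, or how these rates change if one measures the quality of the greedy policy instead of the value error.

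## Appendix A. Proof of Lemma 2

We first find $M\le C_0m$ vectors $\xi^1,\dots,\xi^M\in\{\pm1\}^m$ such that

$$
\frac1M\sum_{r=1}^M|\langle\nu,\xi^r\rangle|\ge\frac{\|\nu\|_2}{16}\qquad\text{for all }\nu\in\mathbb R^m.\tag{3}
$$

Let $\nu$ be a unit vector and $\xi$ a uniform sign vector. Then $\langle\nu,\xi\rangle$ has second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, $|\langle\nu,\xi\rangle|\ge1/2$ with probability at least $3/16$.

These events are unions of two halfspaces, so they form a class of VC dimension $O(m)$. For a class of VC dimension $v$, a sample of size $O(v)$ estimates all probabilities within $1/16$, with positive probability (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). Hence there are $M\le C_0m$ sign vectors of which every such event contains at least $M/8$. This gives (3).

The left side of (3) is the support function of the convex set $\{\frac1M\sum_ru_r\xi^r:|u_r|\le1\}$. That set therefore contains the Euclidean ball of radius $1/16$.

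For $r\in[M]$ and $\sigma\in\{\pm1\}^b$, define the feature

$$
\phi_{r,\sigma}(c,x)=\sigma_c\,\xi^r_{\kappa(x)}\,h(x).
$$

By scaling, assume $\max_c\|y^c\|_2=1/16$. Write $y^c=\frac1M\sum_ru_r^c\xi^r$ with $|u^c_r|\le1$, and take the weights

$$
w_{r,\sigma}=\frac1M\prod_{c=1}^b\frac{1+\sigma_cu_r^c}2 .
$$

They are nonnegative and sum to one. Also $\sum_\sigma w_{r,\sigma}\sigma_c=u_r^c/M$. Thus $\sum_{r,\sigma}w_{r,\sigma}\phi_{r,\sigma}(c,x)=y^c_{\kappa(x)}h(x)$, as required. ∎

## Appendix B. Proof of Lemma 3

Number the blocks of level $j$ in a chain from the goal outward, so that the $m$-th consists of the values $t\in((m-1)T2^{-j},\ mT2^{-j}]$. Let $m_j(t)=\lfloor t2^j/T\rfloor$.

By the binary expansion of $t$, the set $\{1,\dots,t\}$ is a disjoint union of blocks. It uses block $m_j(t)$ of level $j$ exactly when $m_j(t)$ is odd.

For each $j$, apply Lemma 2 to the pattern of size $N2^j$ given by

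$$
\kappa_j(i,t)=(i,m_j(t)),\qquad h_j(i,t)=\gamma^t\,\mathbf 1\{m_j(t)\text{ is odd}\}.
$$

Where $m_j(t)=0$, we have $h_j=0$ and the value of $\kappa_j$ is immaterial. The total number of features is at most $C_02^bN\sum_j2^j\le2C_02^bNT$.

The function $W_g$ is a sum of one function from each pattern. At level $j$, the vector $y^c$ lists the block sums $g(I)$ in copy $c$, so $\|y^c\|_2^2=q_j(c)$. This proves the first bound. The second follows from $\sqrt{q_j(c)}\le2^{-j/4}\sqrt{Q(c)}$ and $\sum_{j\ge0}2^{-j/4}<7$. ∎

## Appendix C. Proofs for Section 6

**Proof of Theorem 5.** By (2), the reward $R=\gamma^tg$, with zero reward at the goal, has value function $W_g$.

(a) Use the domain of Section 5.2, and suppose $n\le bNT/2$. Run the algorithm on the zero reward function. Construct $g$ from its queries as in the proof of Theorem 2.

The rewards $\gamma^tg$ and $-\gamma^tg$ both vanish at every query, so the algorithm gives the same output on both. Their value functions $\pm W_g$ are admissible and are at distance at least $\alpha/2$. On one of them the error is at least $\alpha/4>\eta$.

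(b) Use the features of Lemma 3, now with

$$
N=\Big\lfloor\Big(\frac{\psi}{256(J+1)\eta}\Big)^2\Big\rfloor\ge1,\qquad\alpha=\frac{\psi}{16(J+1)\sqrt N}\ge16\eta .
$$

As in Section 5.2, at most $d$ features are used. In each chain independently, choose one state uniformly and give $g$ the value $\pm\alpha$ there, with a uniform sign. Let $g=0$ elsewhere. Then $q_j(c)=N\alpha^2$ for all $j$ and $c$, so $W_g$ is admissible by the first bound of Lemma 3.

Suppose $n\le bNT/8$. Fix a chain, the algorithm's randomness and the rewards on all other chains. Until the algorithm finds the nonzero reward in this chain, its queries there follow a fixed sequence. The reward lies among the first $\lfloor T/2\rfloor$ distinct states of that sequence with probability at most $1/2$. Otherwise, finding it takes more than $T/2$ queries in the chain.

At most $2n/T\le bN/4$ chains receive that many queries. In expectation, therefore, the reward is not found in at least a quarter of the chains.

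In such a chain, flipping the sign changes nothing that the algorithm sees. Its expected absolute error at $t=T$ is then at least $\gamma^T\alpha\ge\alpha/2$. The expected error under $\rho$ is at least $\alpha/8>\eta$, and so the same holds for some fixed reward function. Since $bNT=\Omega(\Lambda K/\ln^2\Lambda)$, the claim follows. ∎

**Proof of Proposition 1.** The algorithm keeps a distribution $p_t$ on the $2d$ functions $\pm\phi_j$, starting from the uniform one. It sets $V_t=\psi\sum_\phi p_t(\phi)\phi$. On the sample $s_t$ it computes

$$
\delta_t=V_t(s_t)-R(s_t)-\gamma V_t(f(s_t)),\qquad p_{t+1}(\phi)\propto p_t(\phi)\exp\big(-\delta_t\phi(s_t)/\psi\big).
$$

It outputs the average $\bar V$ of $V_1,\dots,V_n$.

Exponential weights over $M$ experts with rate $\lambda$, and with losses bounded in absolute value by $G_t$, has regret at most $\ln M/\lambda+\frac\lambda2\sum_tG_t^2$ against any fixed mixture. This follows from Hoeffding's lemma (Cesa-Bianchi and Lugosi, 2006, Chapter 2). Apply it with losses $\delta_t\phi(s_t)$ and $\lambda=1/\psi$, against a mixture representing $V^*/\psi$. With $e_t=V_t-V^*$, we obtain

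$$
\sum_t\big(2\delta_te_t(s_t)-\delta_t^2\big)\le2\psi^2\ln(2d).
$$

Since $\delta_t=e_t(s_t)-\gamma e_t(f(s_t))$, each summand equals $e_t(s_t)^2-\gamma^2e_t(f(s_t))^2$. This is at least $e_t(s_t)^2-\gamma e_t(f(s_t))^2$.

The function $e_t^2$ vanishes on $\mathcal B$ and is independent of $s_t$. By Lemma 1, the conditional expectation of the last expression is $\rho^T(e_t^2)/\Lambda_1$. Hence $\sum_t\mathbb E\,\rho^T(e_t^2)\le2\Lambda_1\psi^2\ln(2d)$, and Jensen's inequality finishes the proof. ∎

**Proof of Proposition 2.** Modify the chain domain so that $(c,i,t)$ moves to $(c,i',t-1)$, with $i'$ uniform on $[N]$. Take $\alpha=8\eta$ and $N=\lfloor T(2^{-8}\psi/\eta)^2\rfloor$, so that $bNT=\Theta(\Lambda^2K)$.

Use two groups of features. The first comes from Lemma 3 with one chain per copy, viewed as functions that ignore $i$. The second comes from Lemma 2 with $\kappa(i,t)=(i,t)$ and $h=\gamma^t$. Together they number $O(2^bNT)$, which is at most $d$.

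Suppose at most $bNT/2$ non-goal states are sampled. Let $g=\alpha/T$ on the unsampled states and $g=0$ on the others. Let $\bar g(c,t)$ be the average of $g(c,i,t)$ over $i$. Define $V=\gamma^tU$, where

$$
U(c,i,t)=-\sum_{u\le t}\bar g(c,u)+\big(\bar g(c,t)-g(c,i,t)\big).
$$

The average of $U(c,\cdot,t)$ is $-\sum_{u\le t}\bar g(c,u)$. At a sampled state, $U(c,i,t)=-\sum_{u\le t-1}\bar g(c,u)$, which is its expectation at the next state. So every sampled constraint holds with equality.

The first part of $V$ costs at most $224\alpha$, as in the proof of Theorem 2. The second costs at most $16(\alpha/T)\sqrt{NT}\le\psi/2$. Hence $V$ is admissible. Finally, $\rho^TV\le-\gamma^T\alpha/2\le-2\eta$, and Observation 1 applies. ∎
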